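\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Thall}{\Theta_{\mathrm{all}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imag}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Asymptotic sufficiency under strong feedback in a partially observed Ornstein--Uhlenbeck process}
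\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-dimensional Ornstein--Uhlenbeck system, a hidden coordinate acts on an observed one through an unknown, time-dependent coupling, and the observed coordinate feeds back into the hidden one. We ask whether strong feedback makes the hidden coordinate statistically redundant. The answer changes at Lipschitz regularity. For couplings of H\"older smoothness $\beta>1$, the Le Cam distance between partial and full observation tends to zero. For $\beta=1$ it stays positive. For every $\beta<1$ it converges to the same constant in $(0,1)$, the total variation distance between two explicit Gaussian measures. For constant couplings and a mean-reverting hidden coordinate, we prove asymptotic equivalence in the stable regime uniformly in the time horizon.
\end{abstract}

\section{Introduction}\label{sec:intro}

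Let $W^X$ and $W^Y$ be independent Brownian motions, and let $(X,Y)$ solve
\begin{subequations}\label{eq:system}
\begin{align}
dX_t&=\bigl(aX_t+\vartheta(t)Y_t\bigr)dt+dW^X_t,\\
dY_t&=\bigl(bX_t+cY_t\bigr)dt+dW^Y_t,
\end{align}
\end{subequations}
on $[0,T]$, with $X_0=Y_0=0$. The numbers $a,b,c$ are known and the positive function $\vartheta$ is unknown. We compare a statistician who sees only $X$ with one who sees $(X,Y)$, in the limit $b\to-\infty$ of strong negative feedback. Replacing $Y$ by $-Y$ covers $\vartheta<0$ and $b\to+\infty$.

Without feedback, parametric inference in such models is classical \citep{KS91,Ku04}, and a periodic coupling is treated by \citet{CK17}. For constant $\vartheta$ and $b\ne0$, \citet{GG26} prove local asymptotic normality and efficiency of the maximum likelihood estimator as $T\to\infty$. They also find that the ratio of the long-run Fisher informations under partial and full observation tends to one as $|b|\to\infty$. This prompts our question: does $X$ become \emph{sufficient} when the feedback is strong?

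Fisher information cannot decide this, since an insufficient statistic may preserve it \citep{KaSh05}. The appropriate quantity is the Le Cam distance, which controls the risks in all bounded decision problems. For regression and density estimation, the distance to Gaussian white noise vanishes above smoothness $1/2$ \citep{BL96,Nu96}. Equivalence results for diffusions include \citet{MN98}, \citet{DR07} and \citet{GL14}; they concern discretisation and Gaussian approximation. In the opposite direction, \citet{BZ98}, \citet{LZ07} and \citet{RS19} prove non-equivalence by bounding the distance from below, without identifying its limit. We know of no earlier result on the Le Cam distance between the two observation schemes for \eqref{eq:system}.

Theorem \ref{thm:main} answers the question for a fixed horizon. Over H\"older classes, $X$ is asymptotically sufficient if and only if the smoothness exceeds one. Below one we determine the limit of the distance. It lies strictly between zero and one, and it depends neither on the smoothness nor on the radius of the class. This loss persists although $\vartheta$ is consistently estimable from $X$, and although $Y$ can be recovered from $X$ with vanishing relative error. Its cause is resonance. Strong feedback makes the system oscillate rapidly, and a component of $\vartheta$ at the same frequency produces a slow drift which is confounded with the hidden noise. For constant $\vartheta$ and $c<0$, Theorem \ref{thm:const} strengthens the finding of \citet{GG26} to global asymptotic equivalence, uniformly over all horizons $T\ge1$.

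The exact limit rests on two steps. First, full observation is asymptotically equivalent to observing $X$ in a system \emph{without} hidden noise, with no regularity assumption on $\vartheta$ (Proposition \ref{prop:remove}). Second, resonant couplings lead to a pair of infinite-dimensional mixed normal experiments whose deficiency can be computed (Propositions \ref{prop:limit} and \ref{prop:def}). For Gaussian shifts such computations go back to \citet{To72} and \citet{Sw80}. Here the information is random, and we have to show that a Markov kernel gains nothing by altering it.

Section \ref{sec:prelim} collects these tools. The theorems are stated and proved in Section \ref{sec:main}, and Section \ref{sec:persp} lists what remains open. Appendix \ref{sec:app} contains the proofs for Section \ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

We first separate the feedback from the hidden noise. We then give two ways of simulating full observations from partial ones, and describe the limit experiments which restrict all such simulations.

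\subsection{Setting}

Fix $a,c\in\R$ and $0<\vartheta_-<\vartheta_+$, and write $b=-\omega^2$ with $\omega\ge1$. Let $\Thall$ be the set of Borel functions $[0,T]\to[\vartheta_-,\vartheta_+]$. For $\beta,L>0$ and $k=\lceil\beta\rceil-1$, put
\[
\Theta(\beta,L)=\bigl\{\vartheta\in\Thall\cap C^k:\ |\vartheta^{(k)}(t)-\vartheta^{(k)}(s)|\le L|t-s|^{\beta-k}\text{ for all }s,t\bigr\}.
\]
The space $W^{1,1}$ of absolutely continuous functions carries the submultiplicative norm $\|f\|_{1,1}=\|f\|_\infty+\|\dot f\|_{L^1}$. Norms without a subscript are $L^2$ norms or operator norms. Constants $C$ may vary between lines and never depend on $\omega$ or on the true coupling.

Let $\tv{P-Q}=\sup_A|P(A)-Q(A)|$. The deficiency of $\mathcal E=(P_\vartheta)$ with respect to $\mathcal F=(Q_\vartheta)$ is
\[
\delta(\mathcal E,\mathcal F)=\inf_M\sup_\vartheta\tv{MP_\vartheta-Q_\vartheta},
\]
where $M$ ranges over Markov kernels. The Le Cam distance is the larger of the two deficiencies. For $\Theta\subset\Thall$, let $\mathcal E^X$ and $\mathcal E^{X,Y}$ be the experiments generated by $X$ and by $(X,Y)$. Since $\delta(\mathcal E^{X,Y},\mathcal E^X)=0$, their Le Cam distance is
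\[
\Delta_\omega(\Theta)=\delta(\mathcal E^X,\mathcal E^{X,Y}).
\]
We use three standard facts.
\begin{enumerate}[(F1)]
\item Let experiments with a fixed finite parameter set be dominated by probability measures. If the vectors of densities converge in law, under these measures, to the vector of densities of a limit experiment, then the Le Cam distance to that experiment tends to zero \citep{St85,LC86}.
\item The $\Norm(0,\Gamma)$-measure of a symmetric convex set does not increase when the set is translated, or when $\Gamma$ is increased in the positive semidefinite order \citep{An55}.
\item The total variation distance between $\Norm(0,\Sigma)$ and $\Norm(g,\Sigma)$ is $2\Phi(q/2)-1\le q/2$, where $q=\|\Sigma^{-1/2}g\|$. This includes Cameron--Martin shifts of Brownian motion.
\end{enumerate}

\subsection{The hidden noise}

Define $(Gf)(t)=\int_0^te^{c(t-s)}f(s)ds$ on $L^2[0,T]$. Then
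\[
Y=U+V,\qquad U=-\omega^2GX,\qquad V_t=\int_0^te^{c(t-s)}dW^Y_s.
\]
The process $U$ is observed, and so is $Z=X-a\int_0^\cdot X_tdt$. The process $V$ has the injective trace class covariance operator $K=GG^*$. We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$ and its orthonormal eigenfunctions by $f_j$.

On continuous paths starting at zero, the map
\[
\Psi_\vartheta x=x-\int_0^\cdot\bigl(ax-\omega^2\vartheta\,Gx\bigr)(t)\,dt
\]
is a linear homeomorphism, because inverting it amounts to solving a linear Volterra equation. The model for $X$ reads
\begin{equation}\label{eq:N}
N\coloneqq\Psi_\vartheta X=Z-\int_0^\cdot\vartheta U\,dt=W^X+\int_0^\cdot\vartheta V\,dt.
\end{equation}
For a bounded function $\sigma$, let $\nu_\sigma$ be the law of $W^X+\int_0^\cdot\sigma V\,dt$, and let $\Prob_{\vartheta,\sigma}$ be its image under $\Psi_\vartheta^{-1}$. Thus $\mathcal E^X=(\Prob_{\vartheta,\vartheta})$, and for every $\omega$
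\begin{equation}\label{eq:iso}
\tv{\Prob_{\vartheta,\sigma}-\Prob_{\vartheta,\tau}}=\tv{\nu_\sigma-\nu_\tau}.
\end{equation}
Put $D(\sigma)=\tv{\nu_\sigma-\nu_0}$ and $D_*=D(\vartheta_+)$.

\begin{lemma}\label{lem:D}
We have $\tv{\nu_\sigma-\nu_\tau}\le C\|\sigma-\tau\|_\infty$. For constant $\sigma$,
\[
D(\sigma)=\Bigl\|\bigotimes_{j\ge1}\Norm(0,1+\sigma^2\lambda_j)-\bigotimes_{j\ge1}\Norm(0,1)\Bigr\|_{\mathrm{TV}}.
\]
Moreover, $0<D_*<1$ and $D(\vartheta)\le D_*$ for all $\vartheta\in\Thall$.
\end{lemma}

Let $\mathcal E^0=(\Prob_{\vartheta,0})$ be the experiment in which $X$ is observed and $W^Y$ is deleted from \eqref{eq:system}. Under strong feedback, a very small change of $X$ can reproduce the effect of the hidden noise. This gives our first simulation.

\begin{proposition}\label{prop:remove}
Over $\Thall$, the Le Cam distance between $\mathcal E^0$ and $\mathcal E^{X,Y}$ is at most $C\omega^{-1/2}$.
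\end{proposition}

\subsection{The conditional law of the hidden coordinate}

For $\sigma\in W^{1,1}$ and a continuous path $x$, define
\[
m_\sigma(x)(s)=\int_s^Te^{c(t-s)}\sigma(t)\,dx_t,\qquad s\in[0,T],
\]
pathwise through integration by parts.

\begin{lemma}\label{lem:cond}
For $\sigma\in W^{1,1}$, the density $p_\sigma=d\nu_\sigma/d\nu_0$ has a version which is continuous in the supremum norm. For $\vartheta\in\Thall\cap W^{1,1}$ there are versions $\Pi_\vartheta(x)$ of the conditional law of $V$ given $X=x$ such that, for all $x,\vartheta,\tau$,
\begin{equation}\label{eq:cond}
\begin{split}
2\tv{\Pi_\tau(x)-\Pi_\vartheta(x)}\le{}&\|m_\tau(\Psi_\tau x)-m_\vartheta(\Psi_\vartheta x)\|\\
&+\|\tau^2-\vartheta^2\|_\infty\|G\|\bigl(\|G\|_{\mathrm{HS}}+\|G\|\,\|m_\vartheta(\Psi_\vartheta x)\|\bigr).
\end{split}
\end{equation}
\end{lemma}

The second simulation follows a device of \citet{LC74}: estimate the parameter and draw the missing data from the fitted model. Given an estimator $\hat\vartheta(X)$, draw $V$ from $\Pi_{\hat\vartheta}(X)$ and return $(X,U+V)$. This yields
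\begin{equation}\label{eq:plugin}
\Delta_\omega(\Theta)\le\sup_{\vartheta\in\Theta}\E_\vartheta\tv{\Pi_{\hat\vartheta}(X)-\Pi_\vartheta(X)}.
\end{equation}
Since \eqref{eq:cond} holds for every path, no sample splitting is needed. The next two lemmas provide the estimators.

\begin{lemma}\label{lem:cons}
\begin{enumerate}[(a)]
\item Let $\Theta\subset\Thall$ be equicontinuous and $\eta>0$. There are estimators $\hat\vartheta(X)$, with values in a finite subset of $\Theta$, such that $\sup_{\vartheta\in\Theta}\Prob_\vartheta(\|\hat\vartheta-\vartheta\|_\infty>\eta)\to0$ as $\omega\to\infty$.
\item If $\Theta\subset\Thall$ is bounded in $W^{1,1}$, then $\sup_{\omega\ge1}\sup_{\vartheta\in\Theta}\E_\vartheta\|X\|_\infty^2<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:par}
Let $a+c<0$ and $c<0$. There are $C,\omega_0$, independent of $T\ge1$, and an estimator $\hat\vartheta(X)\in[\vartheta_-,\vartheta_+]$ with the following property. For $\omega\ge\omega_0$ and constant $\vartheta\in[\vartheta_-,\vartheta_+]$, there is an event $E$ such that
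\[
\Prob_\vartheta(E^c)\le\frac C\omega,\qquad \E_\vartheta\bigl[(\hat\vartheta-\vartheta)^2\mathbf 1_E\bigr]\le\frac{C}{\omega^2T}.
\]
Moreover, $\sup_{t\le T}\E_\vartheta X_t^2\le C$.
\end{lemma}

\subsection{Resonant couplings}\label{sec:res}

Let $\vartheta$ be constant and $\omega$ large. The drift matrix has eigenvalues $\alpha\pm i\Omega$, where
\[
\alpha=\frac{a+c}2,\qquad \Omega=\sqrt{\omega^2\vartheta-(a-c)^2/4}.
\]
Computing its exponential shows that, with $N=\Psi_\vartheta X$,
\begin{equation}\label{eq:kernel}
\begin{aligned}
X_t&=\int_0^te^{\alpha(t-s)}\Bigl(\cos\Omega(t-s)+\frac{a-c}{2\Omega}\sin\Omega(t-s)\Bigr)dN_s,\\
U_t&=-\frac{\omega^2}{\Omega}\int_0^te^{\alpha(t-s)}\sin\Omega(t-s)\,dN_s.
\end{aligned}
\end{equation}
Let $H=C_c^\infty((0,T)\times(0,\pi))$, and extend each $h\in H$ by $h(t,\phi+\pi)=-h(t,\phi)$. Fix a constant $\vartheta_0\in(\vartheta_-,\vartheta_+)$ with frequency $\Omega$, and set
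\begin{equation}\label{eq:res}
\vartheta_h^\omega(t)=\vartheta_0-\frac{\Omega}{\omega^2}\,h(t,\Omega t).
\end{equation}
As $\omega\to\infty$, these functions converge uniformly to $\vartheta_0$, and their Lipschitz constants remain below some $L_h<\infty$.

In the limit, the phase $\phi=\Omega t$ becomes a separate variable. Let $R=[0,T]\times[0,\pi]$ and $\mathcal H=L^2(R,dt\,d\phi/\pi)$. We identify $L^2[0,T]$ with the functions in $\mathcal H$ that do not depend on $\phi$, and extend $K$ by zero on the orthogonal complement. For $z\in C([0,T];\mathbb C)$ put
\[
y_z(t,\phi)=\Imag(e^{i\phi}z_t).
\]
Let $\zeta$ be the complex Ornstein--Uhlenbeck process
\[
d\zeta_t=\alpha\zeta_tdt+2^{-1/2}(dB^1_t+i\,dB^2_t),\qquad\zeta_0=0,
\]
driven by a planar Brownian motion. Let $\xi$ be white noise on $\mathcal H$, and take $\zeta,\xi,V$ independent. For a constant $\sigma\ge0$, the experiment $\mathcal G_\sigma$ consists in observing
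\begin{equation}\label{eq:G}
\zeta\qquad\text{and}\qquad h\,y_\zeta+\sigma V+\xi,\qquad h\in H.
\end{equation}
Given $\zeta$, this is a Gaussian shift with covariance $\Sigma=I+\sigma^2K$. For finite $F\subset H$, let $\delta_F(\sigma)$ be the deficiency of $\mathcal G_\sigma$ with respect to $\mathcal G_0$ when $h$ is restricted to $F$.

\begin{proposition}\label{prop:limit}
For every finite $F\subset H$, we have $\Delta_\omega(\{\vartheta_h^\omega:h\in F\})\to\delta_F(\vartheta_0)$ as $\omega\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:def}
Let $\sigma>0$.
\begin{enumerate}[(a)]
\item There are $h\in H$ and $\kappa>0$ with $\delta_{\{0,\varepsilon h\}}(\sigma)\ge\kappa\varepsilon$ for all $\varepsilon\in(0,1]$.
\item $\sup_F\delta_F(\sigma)=D(\sigma)$, where $F$ ranges over the finite subsets of $H$.
\end{enumerate}
\end{proposition}

\section{Main Results}\label{sec:main}

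We begin with time-dependent couplings on a fixed horizon. Recall that
\[
D_*=\Bigl\|\bigotimes_{j\ge1}\Norm(0,1+\vartheta_+^2\lambda_j)-\bigotimes_{j\ge1}\Norm(0,1)\Bigr\|_{\mathrm{TV}}\in(0,1).
\]

\begin{theorem}\label{thm:main}
Let $T>0$ and $a,c\in\R$. Then $\Delta_\omega(\Thall)\le D_*+C\omega^{-1/2}$. Moreover, the following hold as $\omega\to\infty$.
\begin{enumerate}[(i)]
\item If $\Theta\subset\Thall$ is relatively compact in $W^{1,1}$, then $\Delta_\omega(\Theta)\to0$. This applies to $\Theta(\beta,L)$ for all $\beta>1$ and $L>0$.
\item There are $\kappa,C>0$ such that, for all $L>0$,
\[
\kappa\min(L,1)\le\liminf_{\omega\to\infty}\Delta_\omega(\Theta(1,L))\le\limsup_{\omega\to\infty}\Delta_\omega(\Theta(1,L))\le CL.
\]
Both the lower and the upper limit tend to $D_*$ as $L\to\infty$.
\item For all $0<\beta<1$ and $L>0$,
\[
\lim_{\omega\to\infty}\Delta_\omega(\Theta(\beta,L))=D_*.
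\]
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $D_*$ does not depend on $a$, $\vartheta_-$, $\beta$ or $L$. It is the total variation distance between the laws of $X$ at $\vartheta=\vartheta_+$ and at $\vartheta=0$ in the model with $b=0$. Thus the loss under strong feedback equals the detectability of the hidden coordinate without feedback. For $c=0$ we have $\lambda_j=T^2\pi^{-2}(j-\frac12)^{-2}$, so $D_*$ is a function of $\vartheta_+T$ alone.
\end{remark}

\begin{remark}
The transition is finer than the H\"older scale. The proof of (iii) applies to the class defined by any modulus of continuity $w$ with $w(r)/r\to\infty$ as $r\to0$, for example to log-Lipschitz couplings. On the other hand, (i) covers the convex functions in $\Theta(1,L)$, by Helly's selection theorem.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:cons} shows that $\|Y-U\|/\|Y\|\to0$ in probability, uniformly over $\Thall$. Accurate reconstruction of $Y$ therefore does not explain sufficiency. Heuristically, what matters is the frequency of the signal $(\vartheta-\vartheta_0)U$. For smooth $\vartheta$ it oscillates rapidly, and at high frequencies $V$ is negligible against white noise. However, a $\beta$-H\"older coupling may contain a component $\omega^{-\beta}\cos\Omega t$. Multiplied by $U$, which has amplitude of order $\omega$, it creates a slow signal of size $\omega^{1-\beta}$ that competes with $\vartheta V$.
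\end{remark}

For constant couplings, the horizon may grow arbitrarily fast.

\begin{theorem}\label{thm:const}
Let $a+c<0$ and $c<0$, and let $\Theta$ consist of the constants in $[\vartheta_-,\vartheta_+]$. There is $C<\infty$ such that, for all $\omega\ge1$,
\[
\sup_{T\ge1}\Delta_\omega(\Theta)\le\frac C\omega=\frac C{\sqrt{|b|}}.
\]
\end{theorem}

\subsection{Proofs of the main results}

Both proofs use the following pathwise identity. Let $\vartheta$ be the true coupling. By \eqref{eq:N}, we have $U\,dt=(dZ-dN)/\vartheta$ and $d(\Psi_\tau X)=dN-(\tau-\vartheta)U\,dt$. Hence
\begin{equation}\label{eq:key}
\tau\,d(\Psi_\tau X)-\vartheta\,d(\Psi_\vartheta X)=(\tau-\vartheta)\Bigl(\bigl(1+\frac\tau\vartheta\bigr)dN-\frac\tau\vartheta\,dZ\Bigr).
\end{equation}
The large process $U$ does not appear on the right-hand side.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:iso} and Lemma \ref{lem:D}, the identity kernel gives $\delta(\mathcal E^X,\mathcal E^0)\le D_*$ over $\Thall$. The first assertion follows from Proposition \ref{prop:remove} and the triangle inequality.

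\emph{Upper bounds in (i) and (ii).} Let $\Theta\subset\Thall$ be equicontinuous and bounded in $W^{1,1}$. Integration by parts gives $|\int_s^Tf\,dx|\le2\|f\|_{1,1}\|x\|_\infty$. The ratios $\tau/\vartheta$ with $\tau,\vartheta\in\Theta$ are bounded in $W^{1,1}$. Therefore \eqref{eq:cond} and \eqref{eq:key} imply
\[
\tv{\Pi_\tau(X)-\Pi_\vartheta(X)}\le C\|\tau-\vartheta\|_{1,1}\bigl(1+\|N\|_\infty+\|X\|_\infty\bigr),\qquad\tau\in\Theta.
\]
The last factor has bounded expectation by \eqref{eq:N} and Lemma \ref{lem:cons}(b). Inserting the estimator from Lemma \ref{lem:cons}(a) into \eqref{eq:plugin}, we obtain for every $\eta>0$
\begin{equation}\label{eq:modulus}
\limsup_{\omega\to\infty}\Delta_\omega(\Theta)\le C\sup\bigl\{\|\tau-\vartheta\|_{1,1}:\tau,\vartheta\in\Theta,\ \|\tau-\vartheta\|_\infty\le\eta\bigr\}.
\end{equation}
Here $C$ depends on $\Theta$ only through its bound in $W^{1,1}$.

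A relatively compact subset of $W^{1,1}$ is bounded and equicontinuous. By compactness, the right-hand side of \eqref{eq:modulus} then vanishes as $\eta\to0$. For $\beta>1$, the class $\Theta(\beta,L)$ is bounded in $C^\beta$ by interpolation, and hence relatively compact in $C^1$. This proves (i). For $\Theta(1,L)$ with $L\le1$, the supremum in \eqref{eq:modulus} is at most $\eta+2LT$. For $L>1$ we use $\Delta_\omega\le1$. This gives the upper bound in (ii).

\emph{Lower bounds in (ii) and (iii).} Fix $\vartheta_0\in(\vartheta_-,\vartheta_+)$ and a finite set $F\subset H$. The functions $\vartheta_h^\omega-\vartheta_0$, $h\in F$, are uniformly $O(1/\omega)$ and have bounded Lipschitz constants. For $\beta<1$ their $\beta$-H\"older constants are thus $O(\omega^{\beta-1})$, and $\vartheta_h^\omega\in\Theta(\beta,L)$ for large $\omega$. Proposition \ref{prop:limit} yields
\[
\liminf_{\omega\to\infty}\Delta_\omega(\Theta(\beta,L))\ge\delta_F(\vartheta_0).
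\]
Take the supremum over $F$ and let $\vartheta_0\uparrow\vartheta_+$. By Proposition \ref{prop:def}(b) and Lemma \ref{lem:D}, the lower bound becomes $D_*$. This proves (iii).

For $\beta=1$, the last display holds whenever $L\ge\max_{h\in F}L_h$, which gives the limit as $L\to\infty$. Finally, take $h$ from Proposition \ref{prop:def}(a) and $F=\{0,\varepsilon h\}$ with $\varepsilon=\min(1,L/L_h)$. This gives the lower bound in (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
All constants in this proof are independent of $T$. Since $\Delta_\omega\le1$, we may assume $\omega\ge\omega_0$. For $c<0$ we have $\|G\|\le1/|c|$, $\|G\|_{\mathrm{HS}}^2\le T/(2|c|)$ and $\E V_t^2\le1/(2|c|)$. For constant $\tau$ and $\vartheta$, \eqref{eq:cond} and \eqref{eq:key} give
\[
\tv{\Pi_\tau(X)-\Pi_\vartheta(X)}\le C|\tau-\vartheta|\,\Xi,\qquad\Xi=\sqrt T+\|m_1(N)\|+\|m_1(Z)\|.
\]
By \eqref{eq:N}, the second moment of $m_1(N)(s)$ is bounded uniformly in $s$. By Lemma \ref{lem:par}, so is that of
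\[
m_1(Z)(s)=e^{c(T-s)}X_T-X_s-(a+c)\int_s^Te^{c(t-s)}X_tdt.
\]
Hence $\E_\vartheta\Xi^2\le CT$. With the estimator from Lemma \ref{lem:par}, \eqref{eq:plugin} and the Cauchy--Schwarz inequality give
\[
\Delta_\omega(\Theta)\le\frac C\omega+C\Bigl(\frac1{\omega^2T}\Bigr)^{1/2}T^{1/2}\le\frac C\omega.\qedhere
\]
\end{proof}

\section{Perspectives}\label{sec:persp}

At $\beta=1$ and finite $L$, we have not shown that $\Delta_\omega$ converges. The Lipschitz constraint survives in \eqref{eq:G} as a bound on $\partial_\phi h$, and this rules out the flat priors used below. We also leave open the rate of convergence for $\beta>1$, and we do not claim that the rate in Theorem \ref{thm:const} is optimal.

The decomposition $Y=U+V$ remains valid when $aX_t$ is replaced by a known nonlinear function of $X_t$, as in the FitzHugh--Nagumo model. Since $D_*$ does not involve $a$, one may ask whether the same constant appears there. The process $\zeta$ would have to be replaced by an averaged nonlinear diffusion.

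\appendix
\section{Appendix}\label{sec:app}

\subsection{The hidden noise and its conditional law}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:D}}]
Conditioning on $V$ and using (F3) gives $\tv{\nu_\sigma-\nu_\tau}\le\frac12\E\|(\sigma-\tau)V\|$.

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\sigma K\sigma$. The Wiener integrals of an orthonormal eigenbasis determine the path almost surely. Under $\nu_\sigma$ they are independent with laws $\Norm(0,1+\mu_j)$. This proves the product formula, and by martingale convergence
\begin{equation}\label{eq:finite}
D(\sigma)=\lim_{k\to\infty}\tv{\Norm(0,I_k)-\Norm(0,\diag(1+\mu_j)_{j\le k})}.
\end{equation}
The distance on the right is attained on a centred ellipsoid, where the first density exceeds the second. By (F2) it is nondecreasing in each $\mu_j$. The operator $\vartheta K\vartheta$ has the same eigenvalues as $K^{1/2}\vartheta^2K^{1/2}\le\vartheta_+^2K$. The min-max principle therefore gives $D(\vartheta)\le D_*$. Finally, $D_*>0$ because $\lambda_1>0$. Also $D_*<1$, because $\nu_{\vartheta_+}$ is a mixture of Cameron--Martin shifts of $\nu_0$.
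\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:remove}}]
Let $X^0\sim\Prob_{\vartheta,0}$ be independent of $V$. Observing $(X^0,V)$ is equivalent to $\mathcal E^0$, and observing $(X,V)$ is equivalent to $\mathcal E^{X,Y}$.

Set $V_t=0$ for $t<0$, and let $\chi$ be a smooth probability density supported in $(0,1)$. Define
\[
\tilde V_t=\int_0^1\chi(r)V_{t-r/\omega}\,dr,\qquad q=\omega^{-2}(\tilde V'-c\tilde V).
\]
Then $q$ is smooth, $q_0=0$ and $\omega^2Gq=\tilde V$. Since $\E(V_t-V_s)^2\le C|t-s|$ and the derivatives of $\chi$ integrate to zero,
\[
\E\|\tilde V-V\|^2\le C\omega^{-1},\qquad\E\|\tilde V'\|^2\le C\omega,\qquad\E\|\tilde V''\|^2\le C\omega^3.
\]
In particular, $\E\|q'-aq\|^2\le C/\omega$. The map $(X^0,V)\mapsto(X^0+q,V)$ is invertible and does not involve $\vartheta$. With the Brownian motion $W=\Psi_\vartheta X^0$, which is independent of $V$, we have
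\[
\Psi_\vartheta(X^0+q)=W+\int_0^\cdot\bigl(q'-aq+\vartheta\tilde V\bigr)dt.
\]
Compare this with \eqref{eq:N}, conditionally on $V$. By (F3), the total variation distance between the laws of $(X^0+q,V)$ and $(X,V)$ is at most
\[
\tfrac12\E\|q'-aq+\vartheta(\tilde V-V)\|\le C\omega^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cond}}]
Write $V=G\dot W^Y$, where $\dot W^Y$ is white noise on $L^2[0,T]$, and put $B_\sigma=G^*\sigma^2G$ and $S_\sigma=(I+B_\sigma)^{-1}$. Given $W^Y$, the $\nu_0$-density of $W^X+\int_0^\cdot\sigma V\,dt$ at a path $x$ is, by the stochastic Fubini theorem,
\[
\exp\Bigl(\int_0^T\sigma V\,dx-\frac12\|\sigma V\|^2\Bigr)=\exp\Bigl(\int_0^Tm_\sigma(x)\,dW^Y-\frac12\|\sigma G\dot W^Y\|^2\Bigr).
\]
Integrating over $W^Y$ in an eigenbasis of the trace class operator $B_\sigma$ gives
\[
p_\sigma(x)=(\det S_\sigma)^{1/2}\exp\bigl(\tfrac12\langle m_\sigma(x),S_\sigma m_\sigma(x)\rangle\bigr),
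\]
which is continuous in $x$. By Bayes' formula, the conditional law of $\dot W^Y$ given $X=x$ is $\Norm(Sm,S)$, where $S=S_\vartheta$ and $m=m_\vartheta(\Psi_\vartheta x)$. Let $\Pi_\vartheta(x)$ be its image under $G$.

Denote the corresponding objects for $\tau$ by $S'$ and $m'$, and put $B=B_\tau-B_\vartheta$. We bound the Kullback--Leibler divergence between the centred laws by its symmetrisation. This gives
\[
2\,\mathrm{KL}\bigl(\Norm(Sm,S)\,\|\,\Norm(S'm',S')\bigr)\le\|S'^{-1/2}(Sm-S'm')\|^2+\tr(S'^{-1}S+S^{-1}S'-2I).
\]
We have $S,S'\le I$ and $S'^{-1}(Sm-S'm')=m-m'+BSm$. So the first term is at most $(\|m-m'\|+\|B\|\|m\|)^2$. The trace equals $\tr(BSBS')\le\|B\|_{\mathrm{HS}}^2$. Since $B=G^*(\tau^2-\vartheta^2)G$, Pinsker's inequality gives \eqref{eq:cond}.
\end{proof}

\subsection{The estimators}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cons}}]
(a) Fix an interval $I\subset[0,T]$ and divide it into $p=\lfloor\omega\rfloor$ equal intervals $I_j$. By rescaling one bump function, choose $\chi_j\in C_c^\infty(I_j)$ with $\|\chi_j\|=1$ and $\|\chi_j^{(k)}\|\le C_I\omega^k$ for $k=1,2$. Using $\omega^2X=cU-U'$ and integrating by parts twice, we find
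\[
\int\chi_j\,dW^X=-\omega^{-2}\bigl\langle\chi_j''+(a+c)\chi_j'+ac\chi_j,U\bigr\rangle-\langle\chi_j,\vartheta(U+V)\rangle.
\]
Consequently,
\[
\sum_{j=1}^p\Bigl(\int\chi_j\,dW^X\Bigr)^2\le C_I\int_I(U^2+V^2)\,dt.
\]
The left-hand side is chi-squared with $p$ degrees of freedom. Hence $\int_IU^2dt\to\infty$ in probability, uniformly over $\Thall$. Now consider
\[
\tilde\vartheta_I=\frac{\int_IU\,dZ}{\int_IU^2dt}=\frac{\int_I\vartheta U^2dt}{\int_IU^2dt}+\frac{\int_I\vartheta UV\,dt}{\int_IU^2dt}+\frac{\int_IU\,dW^X}{\int_IU^2dt}.
\]
The first term lies between $\inf_I\vartheta$ and $\sup_I\vartheta$. The other two tend to zero in probability, uniformly over $\Thall$. For the second this follows from the Cauchy--Schwarz inequality. For the third it follows from a time change and the law of large numbers for Brownian motion.

Choose a partition of $[0,T]$ on whose intervals every $\vartheta\in\Theta$ oscillates by at most $\eta/8$. The resulting step function $\tilde\vartheta$ satisfies $\|\tilde\vartheta-\vartheta\|_\infty\le\eta/4$ with probability tending to one uniformly. Let $\hat\vartheta$ be a nearest point to $\tilde\vartheta$ in a finite $\eta/4$-net of $\Theta$.

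(b) Put $e_t=X_t^2+\omega^{-2}\vartheta(t)Y_t^2$. In It\^o's formula the terms in $X_tY_t$ cancel, and
\[
de_t=\bigl(2aX_t^2+\omega^{-2}(2c\vartheta+\dot\vartheta)Y_t^2+1+\omega^{-2}\vartheta\bigr)dt+dM_t,
\]
where $M$ is a martingale with $d\langle M\rangle_t\le Ce_tdt$. The drift is at most $C(1+|\dot\vartheta|)e_t+C$. Gr\"onwall's inequality first gives $\sup_t\E e_t\le C$. Applied pathwise, it gives $\|e\|_\infty\le C(1+\|M\|_\infty)$. Doob's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:par}}]
Throughout, $\omega$ is large and constants do not depend on $T\ge1$. Since $\alpha<0$ and $\E V_t^2\le C$, \eqref{eq:N} and \eqref{eq:kernel} give $\E X_t^2\le C$ and $\E U_t^2\le C\omega^2$.

We first bound a negative moment of $Q=\|U\|^2/(\omega^2T)$. Divide $[0,T]$ into ten equal intervals $[t_{j-1},t_j]$. Condition on $W^Y$ and on $W^X$ up to time $t_{j-1}$. On the $j$th interval, $U$ is then a fixed function plus the centred Gaussian process
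\[
\bar U_t=-\frac{\omega^2}\Omega\int_{t_{j-1}}^te^{\alpha(t-s)}\sin\Omega(t-s)\,dW^X_s.
\]
For $t-t_{j-1}\ge1/20$ its variance is at least $\omega^2/C$, so $\E\|\bar U\|^2\ge\omega^2T/C$ on this interval. Diagonalising its covariance shows that $\E e^{-s\|f+\bar U\|^2}\le(1+2s\E\|\bar U\|^2)^{-1/2}$ for every $f$ and $s\ge0$. Successive conditioning gives $\E e^{-sQ}\le(1+s/C)^{-5}$. Hence
\[
\E Q^{-4}=\frac16\int_0^\infty s^3\,\E e^{-sQ}ds\le C.
\]

Next we correct the bias of least squares. Put $r(\tau)=\tau\E_\tau\langle U,V\rangle$. By \eqref{eq:kernel}, with $\Omega=\Omega(\tau)$,
\[
r(\tau)=-\frac{\tau^2\omega^2}{\Omega}\int_0^T\sin(\Omega s)\psi(s)\,ds,\qquad\psi(s)=e^{(\alpha+c)s}\int_0^{T-s}\E V_t^2\,dt.
\]
Here $|\psi(s)|+|\psi'(s)|\le CTe^{\alpha s}$, and integration by parts gives $|\int_0^Ts\cos(\Omega s)\psi(s)ds|\le CT/\omega$. Since $\partial_\tau\Omega=O(\omega)$, it follows that $\sup|r'|\le C\omega T$.

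Let $\hat\vartheta$ be the smallest minimiser of $|\Gamma|$ on $[\vartheta_-,\vartheta_+]$, where
\[
\Gamma(\tau)=\int_0^TU\,dZ-\tau\|U\|^2-r(\tau).
\]
At the true value, $\Gamma(\vartheta)=\int_0^TU\,dW^X+\vartheta(\langle U,V\rangle-\E\langle U,V\rangle)$. The pair $(U,V)$ is jointly Gaussian, so $\operatorname{Var}\langle U,V\rangle\le2\|G\|^2\E\|U\|^2$. Thus $\E\Gamma(\vartheta)^2\le C\omega^2T$. Moments are equivalent in the second Wiener chaos, and hence $\E\Gamma(\vartheta)^4\le C\omega^4T^2$.

Let $E=\{\|U\|^2\ge2\sup|r'|\}$. Then $\Prob(E^c)\le\Prob(Q\le C/\omega)\le C\omega^{-4}$. On $E$,
\[
\tfrac12\omega^2TQ\,|\hat\vartheta-\vartheta|\le|\Gamma(\hat\vartheta)-\Gamma(\vartheta)|\le2|\Gamma(\vartheta)|.
\]
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{The limit experiments}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:limit}}]
By \eqref{eq:iso} and Lemma \ref{lem:D}, we may replace $\mathcal E^X$ by $(\Prob_{\vartheta_h^\omega,\vartheta_0})_{h\in F}$. By Proposition \ref{prop:remove}, we may replace $\mathcal E^{X,Y}$ by $(\Prob_{\vartheta_h^\omega,0})_{h\in F}$. It therefore suffices to show that $(\Prob_{\vartheta_h^\omega,\sigma})_{h\in F}$ converges to $\mathcal G_\sigma$ in the sense of (F1), for every constant $\sigma\ge0$.

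We work under $\Prob_{\vartheta_0,0}$, where $W=\Psi_{\vartheta_0}X$ is a Brownian motion. Put
\[
\zeta_t^\omega=\int_0^te^{\alpha(t-s)-i\Omega s}dW_s.
\]
By \eqref{eq:kernel} and \eqref{eq:res},
\[
g_t^\omega\coloneqq(\vartheta_h^\omega(t)-\vartheta_0)U_t=(h\,y_{\zeta^\omega})(t,\Omega t).
\]
Since $\Psi_{\vartheta_h^\omega}X=W-\int_0^\cdot g^\omega dt$, Girsanov's theorem \citep[Theorem 7.19]{LS01} gives
\begin{equation}\label{eq:LR}
\frac{d\Prob_{\vartheta_h^\omega,\sigma}}{d\Prob_{\vartheta_0,0}}=\exp\Bigl(\int_0^Tg^\omega dW-\frac12\|g^\omega\|^2\Bigr)\,p_\sigma\Bigl(W-\int_0^\cdot g^\omega dt\Bigr).
\end{equation}
Likewise, let $g=hy_\zeta$ and let $\mathbf 1_t$ be the indicator of $[0,t]\times[0,\pi]$. The law of \eqref{eq:G} has the density
\begin{equation}\label{eq:LRlim}
\exp\bigl(\xi(g)-\tfrac12\|g\|^2\bigr)\,p_\sigma\bigl(t\mapsto\xi(\mathbf 1_t)-\langle g,\mathbf 1_t\rangle\bigr)
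\end{equation}
with respect to the law for $h=0$ and $\sigma=0$.

The remainder is a standard averaging argument. For continuous $f(t,\phi)$ with period $2\pi$ in $\phi$,
\begin{equation}\label{eq:avg}
\int_0^tf(s,\Omega s)\,ds\to\int_0^t\frac1{2\pi}\int_0^{2\pi}f(s,\phi)\,d\phi\,ds,
\end{equation}
uniformly in $t$ and over compact sets of functions $f$. The Gaussian martingales $M_t^\omega(f)=\int_0^tf(s,\Omega s)dW_s$ are tight, and their covariances converge by \eqref{eq:avg}. Thus finitely many of them converge jointly in law to $M_t(f)$, the integrals of $f$ over $[0,t]\times[0,2\pi]$ against a white noise of intensity $ds\,d\phi/(2\pi)$.

The $\pi$-periodic and $\pi$-antiperiodic functions are orthogonal, so they generate independent parts of this noise. The periodic part is a white noise $\xi$ on $\mathcal H$. The process $\zeta_t^\omega=e^{\alpha t}M_t^\omega(e^{-\alpha s-i\phi})$ converges to a functional $\zeta$ of the antiperiodic part, with the law specified in Section \ref{sec:res}. Jointly with it, $W=M^\omega(1)$ converges to $t\mapsto\xi(\mathbf 1_t)$. By tightness of $\zeta^\omega$ and \eqref{eq:avg}, the terms $\|g^\omega\|^2$ and $\int_0^\cdot g^\omega dt$ converge to $\|g\|^2$ and $t\mapsto\langle g,\mathbf 1_t\rangle$.

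Finally, $\int g^\omega dW=\Imag\int\zeta^\omega dM^\omega(he^{i\phi})$. Replacing $\zeta^\omega$ by its left-point step approximation of mesh $\eta$ causes a mean square error $O(\eta)$, uniformly in $\omega$ and also in the limit. Hence this integral converges, jointly with the other terms, to $\Imag\int\zeta\,dM(he^{i\phi})$. The latter equals $\xi(g)$, because $he^{i\phi}$ is $\pi$-periodic and $\zeta$ is independent of $\xi$. As $p_\sigma$ is continuous, \eqref{eq:LR} converges in law to \eqref{eq:LRlim}, jointly over $h\in F$.
\end{proof}

A kernel from $\mathcal G_\sigma$ to $\mathcal G_0$ could try to conceal the additional noise by reporting a path $z$ with smaller amplitude than $\zeta$. The next lemma excludes this, because the roughness of the phase determines the amplitude.

\begin{lemma}\label{lem:rigid}
There is a Borel set $\mathcal R\subset C([0,T];\mathbb C)$ with $\Prob(\zeta\in\mathcal R)=1$ whose elements do not vanish on $(0,T]$ and which has the following property. If $z,z'\in\mathcal R$ and $|y_{z'}|\le|y_z|$ on $R$, then $z'=z$ or $z'=-z$.
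\end{lemma}

\begin{proof}
The process $e^{-\alpha t}\zeta_t$ is a deterministically time-changed planar Brownian motion, so it does not return to zero. By It\^o's formula, the quadratic variation of $\zeta/|\zeta|$ on $[s,t]\subset(0,T]$ is $\frac12\int_s^t|\zeta_r|^{-2}dr$. Along a fixed subsequence of the dyadic partitions, the sums of squared moduli of increments converge to this value almost surely, for all dyadic points $0<s<t\le T$. Let $\mathcal R$ be the set of paths with these two properties.

Take $z,z'$ as in the statement and $t>0$. The function $y_z(t,\cdot)$ has a zero in $[0,\pi]$, and $y_{z'}(t,\cdot)$ vanishes there too. Thus $z'_t/z_t$ is real. This ratio is continuous and nonzero on $(0,T]$, so $z'/|z'|=\pm z/|z|$ with a fixed sign. Comparing quadratic variations gives $|z'|=|z|$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:def}}]
(a) Choose a nonzero $h\in H$ with $h\ge0$ on $R$, and put $q_0=\|hy_\zeta\|$ and $q_\sigma=\|\Sigma^{-1/2}hy_\zeta\|$. The projection of $hy_\zeta$ onto $L^2[0,T]$ is $\pi^{-1}\Imag(\zeta_t\int_0^\pi h(t,\phi)e^{i\phi}d\phi)$. It is almost surely nonzero, since $\int_0^\pi h(t,\phi)\sin\phi\,d\phi>0$ for some $t$. As $K$ is injective on $L^2[0,T]$, we have $q_\sigma<q_0$ almost surely.

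Markov kernels contract total variation. For binary experiments this gives $2\delta\ge\tv{Q_0-Q_1}-\tv{P_0-P_1}$; compare Lemma 1 of \citet{RS19}. By (F3), for $\varepsilon\le1$,
\[
\delta_{\{0,\varepsilon h\}}(\sigma)\ge\E\bigl[\Phi(\varepsilon q_0/2)-\Phi(\varepsilon q_\sigma/2)\bigr]\ge\frac\varepsilon2\,\E\bigl[(q_0-q_\sigma)\Phi'(q_0/2)\bigr].
\]
The last expectation is positive.

(b) Write $d=\sup_F\delta_F(\sigma)$. The identity kernel gives $d\le D(\sigma)$. For the converse, fix $\varepsilon>0$. By \eqref{eq:finite}, there are $k$ and a closed centred ellipsoid $A\subset\R^k$ such that
\begin{equation}\label{eq:A}
\Norm(0,I_k)(A)-\Norm(0,\Lambda)(A)\ge D(\sigma)-\varepsilon,\qquad\Lambda=\diag(1+\sigma^2\lambda_j)_{j\le k}.
\end{equation}
Choose a compact set $\mathcal K\subset\mathcal R$ with $\Prob(\zeta\in\mathcal K)\ge1-\varepsilon$.

\emph{Step 1: a decision problem.} Divide $R$ into $n\times n$ congruent blocks, and each block into $n^3\times n^3$ congruent cells. For each cell $i$, choose $h_i\in H$ supported in its interior, with $0\le h_i\le1$ on $R$ and $h_i=1$ outside a fraction at most $1/n$ of the cell. For $u\in\R^{n^8}$ put $h_u=\sum_iu_ih_i$. For $z\in\mathcal R$ put $s_i(z)=\|h_iy_z\|>0$.

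We need two approximation properties. For $g\in C(R)$, let $w_n(g)$ be the vector of its values at the centres of the cells. Then $h_{w_n(g)}\to g$ in $\mathcal H$. Also, for $z\in\mathcal R$ we have $y_z\ne0$ almost everywhere, so $\{gy_z:g\in C(R)\}$ is dense in $\mathcal H$.

For $z\in\mathcal K$, let $\mathcal A_z$ be the set of $w\in\R^{n^8}$ such that
\begin{gather}
\bigl(\langle h_wy_z,f_j\rangle\bigr)_{j\le k}\in A,\label{eq:test1}\\
\sum_{i\in\mathcal B}s_i(z)^2w_i^2\le(1+n^{-1})n^6\quad\text{for every block }\mathcal B.\label{eq:test2}
\end{gather}
This set is closed, convex and symmetric. When the parameter is $h_u$, we call a decision $(z,\hat u)\in\mathcal K\times\R^{n^8}$ successful if $\hat u-u\in\mathcal A_z$.

In $\mathcal G_\sigma$, restricted to the functions $h_u$, the pair consisting of $\zeta$ and the maximum likelihood estimator $\tilde u$ is sufficient. Given $\zeta$,
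\begin{equation}\label{eq:J}
v\coloneqq\tilde u-u\sim\Norm(0,J^{-1}),\qquad w^\top Jw=\langle h_wy_\zeta,\Sigma^{-1}h_wy_\zeta\rangle\le\sum_is_i(\zeta)^2w_i^2.
\end{equation}
In $\mathcal G_0$ the same holds with equality.

\emph{Step 2: success in $\mathcal G_0$.} On $\{\zeta\in\mathcal K\}$, take the decision $(\zeta,\tilde u)$. Given $\zeta$, the variables $s_i(\zeta)v_i$ are independent and standard normal. By Chebyshev's inequality and a union bound, \eqref{eq:test2} fails with probability at most $2/n^2$. The vector in \eqref{eq:test1} is centred Gaussian. Its covariance is the Gram matrix of the projections of $f_1,\dots,f_k$ onto $\{h_wy_\zeta:w\in\R^{n^8}\}$, which tends to $I_k$ by the approximation properties. Thus the probability $\pi_n$ that $\zeta\in\mathcal K$ and the decision succeeds does not depend on $u$, and
\begin{equation}\label{eq:full}
\liminf_{n\to\infty}\pi_n\ge\Norm(0,I_k)(A)-\varepsilon.
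\end{equation}

\emph{Step 3: a flat prior in $\mathcal G_\sigma$.} With $v$ as in \eqref{eq:J}, define
\[
\rho_n(\zeta)=\sup_{z\in\mathcal K}\Prob(v\in\mathcal A_z\mid\zeta).
\]
This function is upper semicontinuous on $\mathcal R$, and hence measurable. Fix $n$ and let $u$ be uniform on the cube $[-M,M]^{n^8}$. Compare the law of $(\zeta,\tilde u,v)$ with the law under which $\tilde u$ is uniform on the cube and independent of $(\zeta,v)$. Their total variation distance is the expected fraction of the cube that is moved out of it by the shift $v$. This tends to zero as $M\to\infty$.

Under the second law, $v$ is conditionally independent, given $\zeta$, of $\tilde u$ and of any randomised decision $(z,\hat u)$ based on $(\zeta,\tilde u)$. Success means $v\in\mathcal A_z+\tilde u-\hat u$. By (F2) and sufficiency, every rule in $\mathcal G_\sigma$ therefore has average success probability at most $\E\rho_n(\zeta)+o(1)$ as $M\to\infty$.

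Both experiments are continuous in $u$ in total variation. Approximating the cube by finite nets shows that their deficiency over the cube is at most $d$. Composing a nearly optimal kernel with the rule of Step 2 and letting $M\to\infty$, we obtain
\begin{equation}\label{eq:gap}
d\ge\pi_n-\E\rho_n(\zeta).
\end{equation}

\emph{Step 4: the limit of $\rho_n$.} We claim that, for every fixed $\zeta\in\mathcal R$,
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}\rho_n(\zeta)\le\Norm(0,\Lambda)(A).
\end{equation}
By compactness, it suffices to bound $\Prob(v\in\mathcal A_{z_n}\mid\zeta)$ along subsequences on which $z_n\to z\in\mathcal K$.

Suppose first that $z\ne\pm\zeta$. By Lemma \ref{lem:rigid}, $|y_z|>|y_\zeta|$ at some point of $R$. Hence there is $\eta>0$ such that, for all large $n$, we have $|y_{z_n}|\ge(1+\eta)|y_\zeta|$ on some block. On its cells, $s_i(z_n)\ge(1+\eta)s_i(\zeta)$. By \eqref{eq:J}, the covariance of $(s_i(\zeta)v_i)_i$ dominates the identity. By (F2), the probability of \eqref{eq:test2} is thus at most
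\[
\Prob\bigl(\chi^2_{n^6}\le(1+\eta)^{-2}(1+n^{-1})n^6\bigr)\to0.
\]

Now suppose that $z=\pm\zeta$. Conditions \eqref{eq:test1} and \eqref{eq:test2} are unchanged when $z_n$ is replaced by $-z_n$, so we may assume $z_n\to\zeta$. Let $\Gamma_n$ be the covariance matrix of $(\langle h_vy_{z_n},f_j\rangle)_{j\le k}$. For $\gamma\in\R^k$ put $f=\sum_j\gamma_jf_j$. The inequality $\ell^\top J^{-1}\ell\ge2\ell^\top w-w^\top Jw$ gives, for every $w$,
\[
\gamma^\top\Gamma_n\gamma\ge2\langle h_wy_{z_n},f\rangle-\langle h_wy_\zeta,\Sigma^{-1}h_wy_\zeta\rangle.
\]
Choose $g_j\in C(R)$ with $g_jy_\zeta$ close to $\Sigma f_j$ in $\mathcal H$, and take $w=\sum_j\gamma_jw_n(g_j)$. The right-hand side is then a quadratic form in $\gamma$ whose coefficients converge as $n\to\infty$. By the choice of the $g_j$, the limit can be made arbitrarily close to $\langle f,\Sigma f\rangle=\gamma^\top\Lambda\gamma$. So for each $\eta\in(0,1)$ we have $\Gamma_n\ge(1-\eta)\Lambda$ for large $n$. By (F2), the probability of \eqref{eq:test1} is then at most $\Norm(0,(1-\eta)\Lambda)(A)$. Letting $\eta\to0$ proves \eqref{eq:claim}.

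Finally, combine \eqref{eq:A}, \eqref{eq:full}, \eqref{eq:gap} and \eqref{eq:claim} with the reverse Fatou lemma. This gives $d\ge D(\sigma)-2\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\end{document}
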